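\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\begin{center}
{\LARGE\textbf{The Exact Equilibrium Guarantee of a Competing Best-Choice Market with Arbitrarily Dependent Inspection Orders}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.2in}

\noindent\textbf{ABSTRACT: }In a ``zeitnot'' market, $m$ buyers inspect the same $N$ partially ordered share packages and race to claim a maximal one. Each makes at most one claim, inspection is free, and rivals' claims are not observed. Every inspection order is uniformly random, but the orders may be arbitrarily dependent. We prove that the least expected number of maximal packages sold in a Nash equilibrium is exactly $\max_J mV_J/(m+J-1)$, where $V_J$ is the value of the classical secretary problem with $J$ choices. It is attained for all $m$ and $N$ under a suitable tie-breaking rule, and as $N\to\infty$ under any prescribed one. For a linear order and large $N$, the best package thus stays unsold with worst-case probability $(e+o(1))\ln m/m$. With conditionally independent buyers, who may have side information, the sharp rate is $e/m$. For a linear order and arbitrary dependence, replacing speed priority by seniority lowers the failure probability to $e^{-\Theta(\sqrt m)}$, and the worst-case optimum for cooperating buyers who cannot communicate is $e^{-(1+o(1))\sqrt m}$.

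\bigskip

\noindent\textbf{Keywords:} Zeitnot market, secretary problem, Nash equilibrium, partial order, Markov process, asymptotic analysis

\section{Introduction}

A single buyer who inspects ranked objects in random order can stop at the best one with probability at least $1/e$. Gilbert \& Mosteller \cite{GM} solved the version with several choices. Freij \& W\"astlund \cite{FW} showed that $1/e$ remains achievable on every unknown partial order, and hence for any number of criteria. Cristi et al. \cite{CKZ} give recent results for random criteria.

Competition has been studied from the work of Presman \& Sonin \cite{PS} and Fushimi \cite{Fu} onward. Immorlica et al. \cite{IKM}, Karlin \& Lei \cite{KL} and Ezra et al. \cite{EFK1} treat players who share one order, and Bei \& Zhang \cite{BZ} treat independent orders. Each of these papers analyzes equilibria for a particular information structure.

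Kyshakevych et al. \cite{KPBT} combined competition with several criteria in their ``zeitnot'' market. Two buyers search a bank portfolio independently, using one or two criteria, and the bank rewards the one who claims the best package in fewer steps. They derived transcendental equations for the stopping thresholds, and left many buyers and more criteria for future work. We address the question behind this program: \emph{how reliably does a race find the best package?} In a real market, neither the relation between the criteria nor the dependence between the buyers' searches is likely to be known to an analyst. In the spirit of Bergemann \& Morris \cite{BM}, we therefore seek the guarantee that holds for all of them.

As in \cite{KPBT}, each buyer's own order is uniformly random and she does not observe her rivals' claims. We set the inspection fee of \cite{KPBT} to zero. The partial order, the joint law of the orders, the tie-breaking and any side information are arbitrary. Our main result, Theorem \ref{main}, is that the least expected number of maximal packages sold in equilibrium equals
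\begin{equation}
w_m(N)=\max_{J\geq1}\frac{m\,V_J(N)}{m+J-1},\label{w}
\end{equation}
where $V_J(N)$ is the Gilbert--Mosteller value with $J$ choices. The case $m=1$ is the theorem of \cite{FW}. For $m\geq2$ we know of no earlier exact guarantee in this generality.

For linearly ordered packages and $N\to\infty$, the worst-case probability that nobody claims the best package behaves as follows when $m\to\infty$.
\begin{center}
\begin{tabular}{lll}\hline
Equilibrium of the race, dependent orders & $(e+o(1))\ln m/m$ & Theorem \ref{asym}\\
Equilibrium of the race, independent buyers with signals & $(e+o(1))/m$ & Theorem \ref{indep}\\
Equilibrium under seniority, dependent orders & $e^{-\Theta(\sqrt m)}$ & Theorems \ref{senior}, \ref{teamlow}\\
Cooperation without communication, dependent orders & $e^{-(1+o(1))\sqrt m}$ & Theorems \ref{team}, \ref{teamlow}\\\hline
\end{tabular}
\end{center}

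The lower bound in (\ref{w}) combines the greedy maximum of \cite{FW} with a deviation argument of the kind used by Vetta \cite{Ve}. A formula of similar shape occurs for competing prophets in Ezra et al. \cite{EFK2}. The main work is to prove that the bound is attained. We turn the marginal values of the multiple-choice problem into a martingale, and use it to construct a market in which a single threshold rule is an equilibrium and no deviation gains anything. Non-uniform orders for one buyer were studied by Kesselheim et al. \cite{KKN}; here they arise as conditional laws of a uniform order.

\section{Elements of Multiple Stopping Theory}

Let $N$ linearly ordered packages be inspected in uniformly random order, whose law we denote by $P$. Their relative ranks are independent. Let $I_k$ indicate that the $k$th package is a \emph{record}, that is, better than its predecessors, so that $P\{I_k=1\}=1/k$. The step $T$ of the last record is that of the best package. Whatever the past, a record at step $k$ is the last one with probability $c_k:=k/N$.

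\begin{definition}
A \emph{rule} is a possibly randomized stopping time, with values in $\{1,\dots,N,\infty\}$, based on comparisons among the inspected packages. A \emph{$J$-policy} selects at most $J$ distinct packages on the same basis. Its successive selections are rules $\tau^1,\dots,\tau^J$. The largest probability that a $J$-policy selects the best package is $V_J=V_J(N)$.
\end{definition}

Put $\Delta_0(k)=\Delta_0^+(k)=1$ for all $k$. For $j\geq1$, put $\Delta_j(N)=0$ and, for $k=N,\dots,1$,
\begin{equation}
\Delta_j^+(k)=\operatorname{median}\{\Delta_j(k),c_k,\Delta_{j-1}(k)\},\qquad
\Delta_j(k-1)=\Big(1-\frac1k\Big)\Delta_j(k)+\frac1k\Delta_j^+(k).\label{rec}
\end{equation}
By induction, $\Delta_j(k)$ lies in $[0,1]$, is nonincreasing in both $j$ and $k$, and vanishes for $j>N-k$. The sequence $(\Delta_j^+(k))_{j\geq1}$ is obtained by inserting $c_k$ in its sorted place in $(\Delta_j(k))_{j\geq1}$. We write $\Delta_j:=\Delta_j(0)$. The following is the recursion of \cite{GM}, in a form familiar from sequential assignment \cite{DLR}.

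\begin{lemma}\label{gm}
We have $V_J=\Delta_1+\dots+\Delta_J$. This value is attained by a policy that uses only the record indicators.
\end{lemma}

\begin{proof}
Let $S_J(k)$ be the largest probability of selecting the best package after step $k$ with $J$ choices left. Then $S_J(N)=S_0(k)=0$ and
\[
S_J(k-1)=\Big(1-\frac1k\Big)S_J(k)+\frac1k\max\{S_J(k),\,c_k+S_{J-1}(k)\}.
\]
By the insertion property, $\sum_{j=1}^J\Delta_j(k)$ satisfies the same recursion. The optimal decision at a record depends only on $k$ and the number of choices left.
\end{proof}

A buyer can insert an imaginary worst package at a uniformly random position. Hence $V_J(N)\geq V_J(N+1)$, and $V_J(N)$ decreases to a limit $\bar V_J$. It is known \cite{GM,MA} that $\bar V_J=\sum_{j\leq J}e^{-\theta_j}$, with rational exponents beginning
\begin{equation}
\theta_1,\dots,\theta_5=1,\ \frac32,\ \frac{47}{24},\ \frac{2761}{1152},\ \frac{4162637}{1474560}.\label{theta}
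\end{equation}

We also use the standard continuous-time embedding (compare \cite{Br}), which we call the \emph{Poisson clock}. The buyer assigns $N$ sorted independent uniform times in $(0,1)$ to her inspections. She adds infinitely many successively worse imaginary packages at independent uniform times. The time of the last record is then uniform on $(0,1)$, and each preceding record time is uniform below the following one. Thus the record times form a Poisson process of intensity $dt/t$, and the last record is the best real package.

Select the first $J$ records after time $e^{-J/e}$. The number $K$ of records after that time is Poisson with mean $J/e$, and the policy fails only if $K=0$ or $K>J$. Since $P\{K>J\}\leq e^{-J}Ee^K=e^{-J/e}$, we obtain, for every $N$,
\begin{equation}
V_J\geq1-2e^{-J/e}.\label{tail}
\end{equation}

The next lemma is the argument of Freij \& W\"astlund \cite{FW}, written for $J$ choices in discrete time.

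\begin{lemma}\label{fw}
For every $J$ there is a $J$-policy with the following property. Every partial order on $N$ packages admits a probability distribution $\mu$ on its maximal elements such that, under a uniform inspection order, each maximal $\xi$ is selected with probability at least $\mu(\xi)V_J$.
\end{lemma}

\begin{proof}
Give the packages independent uniform weights. For a nonempty set $S$, scan $S$ by increasing weight. Hold its first element, and replace the held element whenever a better one appears. The final element $g(S)$ is maximal in $S$. Let $\mu$ be the law of $g$ on the whole portfolio. \emph{Tag} the $k$th inspected package if it equals $g(S_k)$, where $S_k$ is the set of the first $k$ packages. Apply the policy of Lemma \ref{gm} to the tags.

Given the weights and the packages at all steps after $j$, the $j$th package is uniform in $S_j$, and so is tagged with probability $1/j$. Hence the first $k-1$ tag indicators have the law of $I_1,\dots,I_{k-1}$, independently of the weights and of the packages at steps $k,\dots,N$. Let $p_k$ be the probability that the policy would accept a tag at step $k$. Then $V_J=\sum_kp_k/N$, and $\xi$ is selected with probability
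\[
\frac1N\sum_kp_k\,P\{\xi\text{ is tagged}\mid\xi\text{ is inspected at step }k\}.
\]

Under this conditioning, $S_k$ with its weight order has the law of the $k$ lightest packages, conditioned to include $\xi$. A maximal element, once held, is never replaced. So the conditional probability equals the probability that the scan of the whole portfolio ends at $\xi$, given that $\xi$ is among the $k$ lightest. If the scan ends at $\xi$, all previously held elements are below $\xi$, and it still ends at $\xi$ when $\xi$ is moved earlier. The conditional probability is therefore at least $\mu(\xi)$.
\end{proof}

For the asymptotic analysis we need laws under which records are too frequent for any rule to recognize the last one. Put $\Lambda(r)=r\ln r-r+1\geq0$.

\begin{lemma}\label{tilt}
Fix $\varepsilon>0$ and $r_1,\dots,r_M\geq1$, and put
\[
\kappa_a=1-\frac{a-1}M+\frac1M\sum_{b\leq a}\Lambda(r_b).
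\]
For all sufficiently large $L$ and all $N\geq N_0(L)$, there are laws $Q_1,\dots,Q_M$ on the orders of $N$ ranked packages such that, for every rule $\tau$,
\begin{equation}
Q_a\leq e^{L(\kappa_a+\varepsilon)}P\quad(1\leq a\leq M),\qquad\sum_ar_aQ_a\{\tau=T\}\leq(1+\varepsilon)\frac ML.\label{tiltineq}
\end{equation}
\end{lemma}

\begin{proof}
Let $D_a$ be the set of integers $k$ with $Ne^{-L(1-(a-1)/M)}<k\leq Ne^{-L(1-a/M)}$. Then $H_a:=\sum_{k\in D_a}1/k$ tends to $L/M$ as $N\to\infty$. Put $\rho_k=r_a$ on $D_a$, and $\rho_k=1$ before $D_1$. Under a law $Q$, let the relative ranks be independent, with a record at step $k$ having probability $\rho_k/k$ and the other ranks equally likely.

To define $\tilde Q_a$, choose $T=k\in D_a$ with probability $1/(kH_a)$. Draw the earlier relative ranks from $Q$, put a record at step $k$, and draw the later ranks uniformly among the non-record values. Then
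\[
\tilde Q_a\{\tau=T\}=\sum_{k\in D_a}\frac{Q\{\tau=k\mid I_k=1\}}{kH_a}\leq\frac{Q\{\tau\in D_a\}}{r_aH_a},
\]
so that $\sum_ar_aH_a\tilde Q_a\{\tau=T\}\leq1$.

On $\{T\in D_a\}$ we have
\[
\frac{d\tilde Q_a}{dP}=\frac N{TH_a}\prod_{k<T}\lambda_k,\qquad
\lambda_k=\begin{cases}\rho_k,&I_k=1,\\(k-\rho_k)/(k-1),&I_k=0.\end{cases}
\]
Under $\tilde Q_a$, given $T$, the variables $\ln\lambda_k$ with $k<T$ are independent. They vanish before $D_1$, and otherwise have mean $\Lambda(\rho_k)/k+O(k^{-2})$ and variance $O(1/k)$. For large $N$, their sum has mean at most $(L/M)\sum_{b\leq a}\Lambda(r_b)+1$ and variance $O(L)$. Also $N/T\leq e^{L(1-(a-1)/M)}$ and $H_a\geq1$. By Chebyshev's inequality, the density is at most $e^{L(\kappa_a+\varepsilon/2)}$ with $\tilde Q_a$-probability $1-O(1/L)$. Let $Q_a$ be $\tilde Q_a$ conditioned on this event. Both inequalities follow for large $L$ and $N$.
\end{proof}

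\section{Market Model with a Polyvariant Profit Function}

\subsection{Model description}

A \emph{market} with $m$ buyers and $N$ packages is a joint law of the following objects.
\begin{itemize}
\item A \emph{state}, which includes a partial order on the packages and a set of \emph{prizes} containing all maximal packages.
\item An inspection order for each buyer. Given the state, each order is uniform. Their joint law is unrestricted.
\item \emph{Signals}, which each buyer receives at each step. They may depend on all the other objects in any way.
\item A \emph{queue}, which is a ranking of the buyers used to break ties.
\end{itemize}
None of these objects depends on the buyers' decisions. At step $k$, a buyer knows her signals so far and the order relations among her first $k$ packages. She may \emph{claim} the current package and leave, or pass it over for good. She may use private randomization. Claims are not observed by rivals, and claimed packages remain on display.

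A claimed package is sold to the buyer who claimed it at the earliest step, with ties decided by the queue. The payoff $u_i$ of buyer $i$ is the probability that she obtains a prize. Thus $W:=\sum_iu_i$ is the expected number of prizes sold. An \emph{equilibrium} is a profile of strategies in which no buyer can increase her payoff by changing her own strategy.

Pareto optimality for any number of arbitrarily dependent criteria is covered by taking the dominance order. The aim of being best in at least one of several rankings, which underlies the bivariant model of \cite{KPBT}, is covered by taking one ranking as the order and the others as signals. We call a market \emph{monovariant} if the order is linear and the best package is the only prize. In that case $1-W$ is the probability that the best package stays unsold.

A \emph{threshold rule} claims the first record from a fixed step onward. Our main result is the following.

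\begin{theorem}\label{main}
Let $w_m(N)$ be given by (\ref{w}).
\begin{enumerate}
\item[(a)] Every equilibrium of every market satisfies $W\geq w_m(N)$.
\item[(b)] For all $m$ and $N$ there is a monovariant market without signals, with a suitable queue, that has an equilibrium with $W=w_m(N)$. In this equilibrium all buyers use the same threshold rule.
\item[(c)] For fixed $m$ and all large $N$, the orders in (b) can instead be chosen so that a common threshold rule is an equilibrium for every queue, with $W\leq w_m(N)+2m/N$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Fix an equilibrium and a buyer $i$. Call a prize \emph{blocked} if it is claimed by a rival who would have priority over $i$ for it. A blocked prize is sold to a rival, so the expected number of blocked prizes is at most $W-u_i$. The set of blocked prizes does not change if $i$ deviates.

Let $\tau^1,\dots,\tau^J$ be the selections of the policy in Lemma \ref{fw}. They select distinct packages, of which at least $V_J$ are prizes in expectation. Each $\tau^j$ is an available deviation, and it wins whenever it selects an unblocked prize. Summing the $J$ equilibrium inequalities gives
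\[
Ju_i\geq V_J-(W-u_i).
\]
Summing over $i$ gives $(m+J-1)W\geq mV_J$.
\end{proof}

Parts (b) and (c) are proved in the next two subsections.

\subsection{Associated Markov process}

Consider one buyer and a linear order. We look for an event $B$, on which her rivals are to forestall her, that reduces her optimal payoff to a given level $u$. Put $V_0=0$ and
\[
\gamma(u)=\sum_{j\geq1}(\Delta_j-u)_+=\max_{J\geq0}\,(V_J-Ju).
\]

\begin{lemma}\label{key}
Let $0<u\leq\Delta_1$, and choose $J\geq1$ with $\Delta_{J+1}\leq u\leq\Delta_J$. Let $k^*$ be the first $k\geq1$ with $c_k\geq\Delta_J(k)$, and let $\tau^*$ claim the first record from step $k^*$ onward. On an extension of the probability space there is an event $B$ with the following properties, where
\[
A=\{\tau^*=T\}\setminus B,\qquad a_k=P(A,\,T=k),\qquad b_k=P(B,\,T=k).
\]
\begin{enumerate}
\item[(i)] $P(A)=u$, and $P(\tau=T,\,B^c)\leq u$ for every rule $\tau$.
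\item[(ii)] $P(B)=\gamma(u)$.
\item[(iii)] $a_k=b_k=0$ for $k<k^*$. For $k^*\leq k<N$,
\[
a_{k+1}\leq(1-1/k)\,a_k,\qquad b_{k+1}\geq(1-1/k)\,b_k.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We define a Markov chain $x_0,\dots,x_N$ on the nonnegative integers, using fresh randomness at each step. Choose $x_0\in\{J,J+1\}$ so that $E\Delta_{x_0}=u$. Suppose that $x_{k-1}=j$. If $I_k=1$ and $c_k>\Delta_j(k)$, choose $x_k\in\{j,j-1\}$ so that $\Delta_{x_k}(k)$ has conditional mean $\Delta_j^+(k)$. This is possible because $\Delta_j(k)\leq\Delta_j^+(k)\leq\Delta_{j-1}(k)$. In all other cases put $x_k=j$. The state $0$ is absorbing.

Put $\Phi_k=\Delta_{x_k}(k)$ and $Z_k=\Delta^+_{x_{k-1}}(k)$. Given the past and a record at step $k$, the mean of $\Phi_k$ is $Z_k$. By (\ref{rec}), $\Phi$ is a nonnegative martingale of mean $u$ for the filtration of the relative ranks and the chain. Define $q_0(k)=1$ and, for $j\geq1$,
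\[
q_j(k)=\min\{1,\Delta_j^+(k)/c_k\}=\min\{1,\Delta_{j-1}(k)/c_k\}.
\]
Each $q_j(k)$ is nonincreasing in $k$. Given the whole order and the chain, let $B$ occur with probability $1-q_{x_{T-1}}(T)$.

For $k<k^*$ we have $c_k<\Delta_J(k)$, so the chain cannot leave the state $J$ at step $k$. Hence
\begin{equation}
x_k\in\{J,J+1\}\quad\text{for }k<k^*.\label{early}
\end{equation}

(i) The future relative ranks are independent of the past of the chain. Therefore every rule satisfies
\[
P(\tau=T,\,B^c)=\sum_kE\big[1_{\{\tau=k\}}I_k\min\{c_k,Z_k\}\big]
\leq\sum_kE\big[1_{\{\tau=k\}}I_k\Phi_k\big]\leq E\Phi_{\tau\wedge N}=u.
\]
If $\tau^*=k$, then $x_{k-1}=x_{k^*-1}\geq J$ and $c_k\geq\Delta_J(k)$, so that $Z_k\leq c_k$. If $\tau^*=\infty$, then $x_N\geq J\geq1$ and $\Phi_N=0$. Thus both inequalities are equalities for $\tau^*$.

(ii) Let $\gamma_k(y)=\sum_{l\geq1}(\Delta_l(k)-y)_+$. This function is affine on each interval $[\Delta_j(k),\Delta_{j-1}(k)]$, $j\geq1$. Since the sequences are sorted, and by the insertion property,
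\begin{align*}
\sum_{l=1}^j\big(\Delta_l(k)-\Delta_j(k)\big)&=\gamma_k(\Delta_j(k)),\\
\sum_{l=1}^j\big(\Delta_l^+(k)-\Delta_j^+(k)\big)&=\gamma_k(\Delta_j^+(k))+(c_k-\Delta_j^+(k))_+.
\end{align*}
Combining these identities with the weights in (\ref{rec}), we find, for every $j\geq0$,
\[
\gamma_{k-1}(\Delta_j(k-1))=\Big(1-\frac1k\Big)\gamma_k(\Delta_j(k))+\frac1k\gamma_k(\Delta_j^+(k))+\frac1k(c_k-\Delta_j^+(k))_+.
\]
Because $\gamma_k$ is affine between the possible values of $\Phi_k$, the first two terms on the right sum to $E[\gamma_k(\Phi_k)\mid x_{k-1}=j]$. The last term equals $(1-q_j(k))/N$. The event $\{T=k\}$ has probability $1/N$ and is independent of everything before step $k$. Hence
\begin{equation}
b_k=\frac1NE\big[1-q_{x_{k-1}}(k)\big]=E\gamma_{k-1}(\Phi_{k-1})-E\gamma_k(\Phi_k).\label{bk}
\end{equation}
Now $\gamma_N=0$, and $\gamma_0=\gamma$ is affine on $[\Delta_{J+1},\Delta_J]$. Summing over $k$ gives $P(B)=E\gamma(\Phi_0)=\gamma(u)$.

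(iii) For $k<k^*$, clearly $a_k=0$. Also (\ref{early}) gives $q_{x_{k-1}}(k)=1$, so $b_k=0$. For $k\geq k^*$, the chain does not move between records, and therefore
\[
a_k=\frac1N\prod_{l=k^*}^{k-1}\Big(1-\frac1l\Big)\,Eq_{x_{k^*-1}}(k).
\]
The monotonicity of $q_j$ gives the first inequality. For the second, write (\ref{bk}) for $b_{k+1}$ and retain only the event $I_k=0$. This event has probability $1-1/k$, is independent of $x_{k-1}$, and implies $x_k=x_{k-1}$. Since $1-q_j(k+1)\geq1-q_j(k)\geq0$, we obtain $b_{k+1}\geq(1-1/k)b_k$.
\end{proof}

\subsection{Construction of the extremal market}

Whenever a buyer's order belongs to $B$, a rival must reach the best package before her. The next lemma arranges this for all buyers at once.

\begin{lemma}\label{couple}
Let $m\geq2$, and let $A,B,C$ partition an extension of the probability space of one order. Let $\tau^*$ be a threshold rule with $\tau^*=T$ on $A$ and $\tau^*\neq T$ on $C$. Suppose that $0<v:=P(A)\leq1/m$, that $P(\tau=T,\,B^c)\leq v$ for every rule, and that for some $\delta\in\{0,1\}$,
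\begin{equation}
P(B,\,T\leq k)\leq(m-1)\,P(A,\,T\leq k-\delta),\qquad1\leq k\leq N.\label{dom}
\end{equation}
Then there is a monovariant market without signals in which the common use of $\tau^*$ is an equilibrium with $W=mv$. If $\delta=1$, this holds for every queue.
\end{lemma}

\begin{proof}
We have $P(B)\leq(m-1)v\leq P(B)+P(C)$. Using an independent coin, split $C$ into $C'$ and $C''$ so that $P(B\cup C')=(m-1)v$ and $P(C'')=1-mv$. Put $T'=T$ on $B$, and $T'=\infty$ on $C'$.

By (\ref{dom}), the law of $T+\delta$ given $A$ is stochastically smaller than the law of $T'$ given $B\cup C'$. Couple these two variables by their quantiles, and then draw the two outcomes from their conditional laws. This gives a pair of outcomes, with laws $P(\cdot\mid A)$ and $P(\cdot\mid B\cup C')$, such that $T+\delta$ for the first is at most $T'$ for the second.

The market is as follows. For each $i$, with probability $v$, buyer $i$ is the \emph{leader}. She receives the order of the first outcome, and all the others receive that of the second. If $\delta=0$, the leader heads the queue. With the remaining probability $1-mv$, all buyers receive one order drawn from $P(\cdot\mid C'')$. Nobody is told which case has occurred.

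Each buyer's outcome has law
\[
vP(\cdot\mid A)+(m-1)vP(\cdot\mid B\cup C')+(1-mv)P(\cdot\mid C'')=P,
\]
so her order is uniform. Suppose that her rivals use $\tau^*$. If her outcome is in $B$, the leader claims the best package and has priority over her. Hence any rule $\tau$ earns at most $P(\tau=T,\,B^c)\leq v$. With $\tau^*$ she wins whenever she is the leader, since her rivals then either lack priority or miss the best package. So $\tau^*$ earns $v$ and is a best response.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b) and (c)]
For $m=1$ we have $w_1(N)=V_1$, and both statements are classical. Let $m\geq2$ and $u^*=w_m(N)/m$. Then $u^*\leq1/m$, and $u^*\leq\Delta_1$ because $V_J\leq J\Delta_1$. By (\ref{w}), $V_J-Ju^*\leq(m-1)u^*$ for all $J$, with equality for some $J$. Thus
\begin{equation}
\gamma(u^*)=(m-1)u^*.\label{univ}
\end{equation}

(b) Apply Lemma \ref{key} with $u=u^*$, and let $C$ be the complement of $A\cup B$. Put $d_k=(m-1)a_k-b_k$ for $k\geq k^*$. By (iii), $d_k\leq0$ implies $d_{k+1}\leq0$. The partial sums of the $d_k$ therefore first rise and then fall. By (i), (ii) and (\ref{univ}), the total is zero, so all partial sums are nonnegative. This is (\ref{dom}) with $\delta=0$, and Lemma \ref{couple} gives $W=mu^*$.

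(c) Since $w_m(N)\geq V_1\geq1/e$, only $J\leq em$ can be maximal in (\ref{w}). For large $N$, both $\Delta_1-u^*$ and $1-mu^*$ are thus bounded away from zero. Indeed, $u^*\leq J\Delta_1/(m+J-1)$ for a maximizing $J$, and $mu^*\leq\max\{V_1,m/(m+1)\}$.

Apply Lemma \ref{key} with $u=u^*+1/N$. Then transfer the event $B\cap\{T=k^*\}$, on which $\tau^*=T$, from $B$ to $A$. The new probability of $A$ is $v=u+b_{k^*}\leq u^*+2/N\leq1/m$, and every rule still satisfies $P(\tau=T,\,B^c)\leq v$. Let $a_k'$ denote the new values of $a_k$. Only $a_{k^*}$ has increased, so $a'_{k+1}\leq(1-1/k)a'_k$ still holds for $k\geq k^*$.

Put $d_k=(m-1)a'_{k-1}-b_k$ for $k^*<k\leq N$. If $d_k\leq0$ and $k<N$, then
\[
(m-1)a'_k\leq\Big(1-\frac1{k-1}\Big)b_k\leq b_{k+1},
\]
so $d_{k+1}\leq0$. Since $a'_N\leq1/N$, the total of the $d_k$ is at least $(m-1)u^*-\gamma(u)$, which is nonnegative by (\ref{univ}). Again all partial sums are nonnegative. This is (\ref{dom}) with $\delta=1$, and Lemma \ref{couple} completes the proof.
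\end{proof}

\subsection{Asymptotic analysis}

As $N\to\infty$, the guarantee $w_m(N)$ decreases to $w_m:=\max_Jm\bar V_J/(m+J-1)$. By (\ref{univ}), for $m\geq2$ the payoff per buyer $u=w_m/m$ is the unique root of the universal equation
\begin{equation}
\sum_{j\geq1}\big(e^{-\theta_j}-u\big)_+=(m-1)u.\label{limit}
\end{equation}
For example, $w_2=\frac23(e^{-1}+e^{-3/2})$. Table 1 follows from (\ref{theta}).

\begin{center}
Table 1. The guarantee $w_m$ and the maximizing number of choices.\smallskip

\begin{tabular}{l|cccccccc}\hline
$m$&1&2&3&4&5&6&8&10\\\hline
$J$&1&2&2&3&3&3&4&4\\
$w_m$&.368&.394&.443&.488&.523&.549&.599&.633\\\hline
\end{tabular}
\end{center}

For comparison, the monovariant equation of \cite{KPBT} with zero fee is $1+\ln z+\frac z2\ln^2z=0$. Its root $z\approx0.295$ gives $W=1-(1+z\ln z)^2\approx0.59$ for two independent buyers. Dependence between their orders can lower this to $w_2\approx0.394$, and no further.

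\begin{theorem}\label{asym}
As $m\to\infty$, we have $1-w_m=(e+o(1))\ln m/m$.
\end{theorem}

\begin{proof}
Taking $J=\lceil e\ln m\rceil$ in (\ref{tail}) gives $1-w_m\leq(2+e\ln m)/m$.

For the converse, fix $\varepsilon\in(0,1)$. Apply Lemma \ref{tilt} with $M\geq1/\varepsilon$, all $r_a=e$, and $L=\ln m/(1+3\varepsilon)$. Since $\Lambda(e)=1$, the average $\bar Q$ of the $Q_a$ satisfies
\[
\bar Q\leq e^{L(1+2\varepsilon)}P,\qquad\bar Q\{\tau=T\}\leq\frac{1+\varepsilon}{eL}\quad\text{for every rule }\tau.
\]
If $J\leq(1-\varepsilon)eL$, every $J$-policy fails with $\bar Q$-probability at least $\varepsilon^2$. Letting $N\to\infty$, we get
\[
1-\bar V_J\geq\varepsilon^2m^{-(1+2\varepsilon)/(1+3\varepsilon)},
\]
which exceeds $e\ln m/m$ for large $m$. If $J>(1-\varepsilon)eL$, then
\[
1-\frac{m\bar V_J}{m+J-1}\geq\frac{J-1}{m+J-1}\geq\Big(\frac{1-\varepsilon}{1+3\varepsilon}-o(1)\Big)\frac{e\ln m}m.
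\]
Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Independent buyers}

Call a market \emph{independent} if, given the state, the pairs consisting of a buyer's order and her signals are independent across buyers. Independence removes the logarithm from Theorem \ref{asym}.

\begin{theorem}\label{indep}
Every equilibrium of an independent market satisfies $W\geq m/(m+e)$. As $m\to\infty$, there are independent monovariant markets with signals, and with $N$ large in terms of $m$, that have an equilibrium with $1-W=(e+o(1))/m$.
\end{theorem}

\begin{proof}
Let buyer $i$ deviate to the rule of Lemma \ref{fw} with $J=1$. Given the state, her selection is independent of her rivals' claims. The conditional probability that a rival claims a given maximal package is at most the conditional expected number of prizes sold in equilibrium. Averaging over $\mu$ and over the state gives $u_i\geq V_1(1-W)$. If $W<1$, summing over $i$ yields $W\geq m(1-W)/e$. This proves the bound.

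For the example, let some packages carry a mark that is seen on inspection. In state 1, of probability $1-\eta$, only the best package is marked. In state 2, of probability $\eta$, the best $m$ packages are marked. Every buyer claims her first marked package. Then $1-W=\eta(1-1/m)^m$. Put
\[
C_m=\frac1{\sqrt m}+V_1(m)\Big(1-\frac{1-e^{-\sqrt m}}m\Big)^{m-1},\qquad\eta=\frac1{1+(m+1)C_m}.
\]
Since $C_m\to e^{-2}$, we have $1-W=(e+o(1))/m$. It remains to verify the equilibrium for large $N$.

An unmarked package is never a prize. Suppose that a buyer sees her first mark at step $k$. The earlier relative ranks have the same law in both states. The joint probability of this event and state 1 is $(1-\eta)/N$. For state 2 it is
\[
\eta\binom{N-k}{m-1}\Big/\binom Nm\leq\frac{\eta m}N\Big(\frac{N-k}{N-1}\Big)^{m-1}.
\]
In state 1, claiming wins with probability at least $(1-k/N)^{m-1}$, and continuing wins nothing.

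In state 2, continuing wins with probability at most $C_m$. Indeed, the conditional probability that $k<T\leq N/\sqrt m$ is at most $1/\sqrt m$. For her to win later, she must claim the best package, and no rival may have claimed it by step $N/\sqrt m$. The first event has probability at most $V_1(m)$, because the marked packages appear in uniform relative order. Independently, each rival claims the best package by that step with probability at least $(1-e^{-\sqrt m})/m$, for large $N$.

Claiming is therefore optimal at every $k$ as soon as $1-\eta\geq\eta mC_m(N/(N-1))^{m-1}$. By the choice of $\eta$, this holds for large $N$.
\end{proof}

\section{Monovariant Market Model without Speed Priority}

\subsection{Model description}

The proof of Theorem \ref{main}(a) applies to any priority that does not depend on the buyers' decisions. By part (b), none of these has a worse guarantee than speed. We now ask how much the bank gains by abandoning it.

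Throughout this section the market is monovariant, with arbitrary signals and arbitrarily dependent orders. \emph{Failure} means that nobody claims the best package. Under \emph{seniority}, the bank collects all claims and sells each package to its lowest-numbered claimant. For a common order, ranked priority was studied in \cite{KL}.

\begin{theorem}\label{senior}
Under seniority, every equilibrium of a monovariant market has failure probability at most $13\sqrt m\,e^{-\sqrt{2m/e}}$.
\end{theorem}

\begin{proof}
Let $s_i$ be the probability that none of the buyers $1,\dots,i$ claims the best package, with $s_0=1$. We may assume that $m\geq2$ and $s_m>0$. Buyer $i$ earns $s_{i-1}-s_i$. Summing the equilibrium inequalities for the $J$ selections of an optimal $J$-policy, and using (\ref{tail}), gives
\[
J(s_{i-1}-s_i)\geq V_J-(1-s_{i-1})\geq s_{i-1}-2e^{-J/e}.
\]
Put $\varepsilon=1/\sqrt m$ and $\ell_i=\ln(2e/(\varepsilon s_i))$. Choose $J=\lceil e(\ell_{i-1}-1)\rceil\leq e\ell_{i-1}$. Then $2e^{-J/e}\leq\varepsilon s_{i-1}$, and hence
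\[
\ell_i-\ell_{i-1}\geq\frac{s_{i-1}-s_i}{s_{i-1}}\geq\frac{1-\varepsilon}{e\ell_{i-1}}.
\]
Thus $\ell_i^2\geq\ell_{i-1}^2+2(1-\varepsilon)/e$, and $\ell_m\geq(1-\varepsilon)\sqrt{2m/e}$. Finally, $s_m=2e\sqrt m\,e^{-\ell_m}$ and $2e^{1+\sqrt{2/e}}<13$.
\end{proof}

No system of rewards can do better than buyers who agree on their strategies in advance so as to minimize failure. We next determine the worst-case performance of such a team, which, as before, does not communicate during the search.

\subsection{Associated Markov process and a cooperative rule}

\begin{theorem}\label{team}
There is a rule, depending only on $m$ and $N$, whose use by all buyers with independent randomization gives failure probability at most $(1+2\sqrt m)e^{-\sqrt m}$ in every monovariant market.
\end{theorem}

\begin{proof}
Put $L=\sqrt m$. Each buyer runs a Poisson clock and uses the time $\sigma=L+\ln t$. Her records in $0<\sigma<L$ form a Poisson process of rate one. Put
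\[
r(\sigma)=\sqrt{L/(L-\sigma)},\qquad h(\sigma)=\ln r(\sigma),\qquad\text{so that }h'=r^2/(2L).
\]
Let the Markov process $y$ start at $y(0)=0$ and grow at rate $r$ between records. At a record it jumps to $(y-h)_+$. Call this new value the \emph{stake} of the record.

On every path, the stakes sum to at most $m$. To see this, consider $F=y^2/(2h)$, which is nonnegative and tends to zero as $\sigma\downarrow0$. Between records, with $v=yr/h$,
\[
F'=v-\frac{v^2}{4L}\leq L.
\]
At a record, $F$ does not increase. If the stake $y-h$ is positive, $F$ falls by $y-h/2$, which exceeds the stake. The sum of the stakes is therefore at most $L^2=m$.

The buyer draws $U$ uniformly from $(0,m)$ and stops at the first record at which the accumulated stakes exceed $U$. If that record is imaginary, she makes no claim. Let $Y_i$ be the stake of buyer $i$ on her last record, with $Y_i=0$ if she has no record in $(0,L)$. Given all orders and clocks, the buyers claim the best package independently, with probabilities $Y_i/m$. The $Y_i$ have a common law. By convexity, the failure probability is
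\[
E\prod_i\Big(1-\frac{Y_i}m\Big)\leq E\exp\Big(-\frac1m\sum_iY_i\Big)\leq Ee^{-Y_1}.
\]

With probability $e^{-L}$ there is no record in $(0,L)$. The last record has density $e^{\sigma-L}$ on that interval. Given its position $\sigma$, the earlier records $\sigma_j$ form a rate-one Poisson process on $(0,\sigma)$, and
\[
Y_1\geq\int_0^\sigma r-\sum_jh(\sigma_j)-h(\sigma).
\]
Since $E\exp\sum_jh(\sigma_j)=\exp\int_0^\sigma(r-1)$, the conditional mean of $e^{-Y_1}$ is at most $r(\sigma)e^{-\sigma}$. Therefore $Ee^{-Y_1}\leq e^{-L}\big(1+\int_0^Lr\big)=(1+2L)e^{-L}$.
\end{proof}

\subsection{Asymptotic analysis of the cooperative optimum}

The exponent in Theorem \ref{team} cannot be improved, even by buyers who know the joint law of their orders.

\begin{theorem}\label{teamlow}
As $m\to\infty$, there are monovariant markets without signals, with $N$ large in terms of $m$, in which every profile of strategies fails with probability at least $e^{-(1+o(1))\sqrt m}$.
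\end{theorem}

\begin{proof}
For $0\leq x<1$, put $r(x)=(1-x)^{-1/2}$ and $\beta(x)=2\ln r(x)/r(x)$, and let $\beta(1)=0$. Then $\beta$ is continuous on $[0,1]$, and direct calculation gives
\[
\beta(0)=0,\qquad\beta'=1-\Lambda(r),\qquad\int_0^1r\beta\,dx=1.
\]
Fix $\varepsilon>0$, and put $r_a=r((a-1)/M)$ and $\beta_a=\beta(a/M)$. By dominated convergence, we can choose $M\geq1/\varepsilon$ with $\sum_ar_a\beta_a\geq(1-\varepsilon)M$. Apply Lemma \ref{tilt} with $L=\sqrt m$. Since $\Lambda(r(x))$ is increasing,
\[
\kappa_a\leq1-\frac{a-1}M+\int_0^{a/M}\Lambda(r)\,dx\leq1+\varepsilon-\beta_a.
\]

Put $\omega_a=M^{-1}e^{-L(\kappa_a+\varepsilon)}$. By (\ref{tiltineq}), the measure $P-\sum_a\omega_aQ_a$ is nonnegative. With probability $\omega_a$, give the buyers independent orders of law $Q_a$. With the remaining probability, draw their orders from the normalized remainder. Each order is then uniform.

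Fix rules $\tau_1,\dots,\tau_m$, and put $\psi_{ia}=Q_a\{\tau_i=T\}$ and $n_a=\sum_i\psi_{ia}$. By (\ref{tiltineq}),
\[
\sum_ar_an_a\leq(1+\varepsilon)ML\leq L\sum_ar_a(\beta_a+2\varepsilon).
\]
Hence $n_a\leq L(\beta_a+2\varepsilon)$ for some $a$. Also $\psi_{ia}\leq(1+\varepsilon)M/L$, so $\sum_i\psi_{ia}^2=O(1)$ for this $a$. The failure probability is therefore at least
\[
\omega_a\prod_i(1-\psi_{ia})\geq\omega_ae^{-n_a-O(1)}\geq e^{-(1+4\varepsilon)L-O(1)},
\]
where the constants depend only on $\varepsilon$. Conditioning extends this bound to shared randomization that is independent of the market. Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{Concluding Remarks}

For large portfolios, the worst equilibrium of the zeitnot race is determined by the universal equation (\ref{limit}). Additional criteria, side information and asymmetric strategies cannot lower this guarantee. It is already attained by buyers who see only relative ranks and all use one threshold. In the monovariant market, the bank can reduce the worst-case failure probability from about $e\ln m/m$ to $e^{-\Theta(\sqrt m)}$ by changing only the priority among claims.

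Some questions remain open. Seniority guarantees the constant $\sqrt{2/e}\approx0.86$ in the exponent, while the cooperative constant is $1$. We do not know whether rewards that depend only on who claimed the best package can close this gap in every equilibrium. For independent markets, we have determined the guarantee only asymptotically in $m$. Finally, our results assume free inspection and unobserved claims. The progressive fees of \cite{KPBT} make deviations costly, and visible sales allow rivals to react to them, so both require a different analysis.

\end{document}
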